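\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\tran}{^{\mathrm{T}}}

\begin{document}
\title{A Short Proof of the Convergence of Feasible Points in Dual Decomposition with Bounded Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsystems that solve a consensus problem by dual decomposition can rarely exchange their decisions exactly. Abeynanda, Weeraddana, Lanel, and Fischione showed that, if the errors are additive and bounded, averaging the local decisions gives feasible points that approach a neighborhood of the solution. Their proof derives regularity of the dual function from conjugate duality, analyzes a perturbed gradient method, and then returns to the primal variables. We prove their result by making three substitutions in one elementary inequality, which compares the subproblem solutions at two multipliers. No conjugate function is used, and the dual function is never differentiated. Their neighborhoods and rates are all recovered. In the case without Lipschitz gradients, the shorter argument also removes a differentiability hypothesis and improves the rate from $O(k^{-1/4})$ to $O(k^{-1/2})$.
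\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in signal processing, learning, and control require $m\geq2$ subsystems to agree on a solution of
\begin{equation}\label{eq:main}
\begin{array}{ll}
\mbox{minimize} & \sum_{i=1}^m f_i(\mathbf{z})\\
\mbox{subject to} & \mathbf{z}\in\Y,
\end{array}
\end{equation}
where $\Y\subseteq\R^n$ is closed and convex, and the closed convex function $f_i:\R^n\to\R\cup\{+\infty\}$ is known to subsystem $i$ only. In dual decomposition, each subsystem optimizes its own copy of $\mathbf{z}$, and multipliers drive the copies toward agreement. If the messages are quantized or noisy, the copies may never agree. Their average is nevertheless feasible, and one wants to know how close it comes to the solution.

The main result of Abeynanda, Weeraddana, Lanel, and Fischione \cite[Propositions~IV.3 and~IV.4, Remark~7]{AWLF} answers this question for strongly convex $f_i$ and errors of norm at most $\epsilon$. If the multipliers stay bounded (\textsc{Case 1}), the best feasible point approaches a ball of radius $O(\sqrt{\epsilon})$ around the solution. If $\Y=\R^n$ and the $f_i$ have Lipschitz gradients (\textsc{Case 2}), the current feasible point approaches a ball of radius $O(\epsilon)$, geometrically for a constant stepsize. This paper gives a simpler proof.

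\subsection{Related Work}

The proof in \cite{AWLF} has three stages. First, the dual function is expressed through a convex conjugate. Theorems from \cite{RW} then show that it is differentiable, that its gradient is Lipschitz, and, in \textsc{Case 2}, that it is strongly concave. Second, the descent lemma is applied. In \textsc{Case 1} this bounds the smallest dual gradient, which in turn bounds the dual gap. In \textsc{Case 2} it is combined with the gradient inequality for strongly convex functions and, for diminishing stepsizes, with a sequence lemma from \cite{Polyak} and an asymptotic expansion. Third, the dual gap is converted into a primal error. We know of no other proof of this result. The related analyses \cite{NN,Su}, which concern inaccurate subproblem solutions, also start from a Lipschitz dual gradient.

Our ingredients have well-known antecedents. Inequality~\eqref{eq:key} below is a form of the quadratic growth of a strongly convex function around its minimizer. Its use for primal recovery appears in \cite{BT,AWLF}. Expanding the squared distance to an optimal multiplier is the classical way to analyze Uzawa's method \cite[\S~9.4]{Ciarlet}. The same distance is telescoped for inexact gradient methods in \cite{NN} and in \cite[\S~3.9]{BCS}, and the latter obtains an error term of the type in our Lemma~\ref{lem:case1}. The dual gap is the Bregman distance studied by Sch\"opfer and Lorenz, who bound it by comparison with an orthogonal projection \cite[Lemma~3.3]{SL}, as we do in \eqref{eq:cert}. Finally, the algorithm, the averaging step, and the recursions \eqref{eq:step} and \eqref{eq:contract} are those of \cite{AWLF}. For these recursions, only the derivation is different here.

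\begin{table*}[t]
\caption{Guarantees for the Feasible Points. Each Error Is at Most the Limiting Bound Plus a Term of the Order Shown}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Case & Error & Limiting bound & Stepsize & Order in \cite{AWLF} & Order in this paper\\
\hline
1 & $\min_{i\leq k}\|\ty^{(i)}-\y^\star\|$ & $\sqrt{2D\epsilon/\mu}$ & $\gamma/(k+1)^p$, $p<1$ & $k^{-(1-p)/4}$ & $k^{-(1-p)/2}$\\
 & & (both papers) & $\gamma/(k+1)$ & $(\log k)^{-1/4}$ & $(\log k)^{-1/2}$\\
\hline
2 & $\|\ty^{(k)}-\y^\star\|$ & $\epsilon/\sqrt{\mu\mu_h}$ & $\gamma$ & $(1-\gamma\mu_h)^{k/2}$ & $(1-\gamma\mu_h)^{k/2}$\\
 & & (both papers) & $(c/\mu_h)/(k+1)^p$ & $k^{-c/(2p)}$ & $k^{-c/(2p)}$, better if $p<1$\\
\hline
2 & $f(\ty^{(k)})-p^\star$ & $L\epsilon^2/(2\mu\mu_h)$ & $\gamma$ & geometric & $(1-\gamma\mu_h)^{k}$\\
 & & (not explicit in \cite{AWLF}) & $(c/\mu_h)/(k+1)^p$ & $k^{-c/(2p)}$ & $k^{-c/p}$, better if $p<1$\\
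\hline
\end{tabular}
\end{table*}

\subsection{Our Contribution}

We derive one inequality between two multipliers from the definition of strong convexity [Lemma~\ref{lem:key}] and apply it to three pairs. The first stage of the proof in \cite{AWLF}, and all the auxiliary theorems of its second stage, then become unnecessary.
\begin{enumerate}
\item \emph{Optimal and current multipliers:} The inequality telescopes and settles \textsc{Case 1} [Lemma~\ref{lem:case1}]. No descent estimate or bound on gradient norms is needed. Avoiding gradient norms is also what doubles the exponent in the rate.
\item \emph{Current and next multipliers:} Completing a square bounds the progress of one step. In \textsc{Case 2}, the feasible average itself shows that this progress is a fraction of the gap, up to the error term [Lemma~\ref{lem:case2}]. One product bound then covers every stepsize rule.
\item \emph{Current and optimal multipliers:} The inequality bounds the primal error, which yields the main result [Propositions~\ref{prop:one} and~\ref{prop:two}].
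\end{enumerate}
We add no hypothesis to those of \cite{AWLF}. Table~\ref{tab:compare} compares the conclusions.

\subsection{Notation}

Vectors and matrices are set in bold. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. A vector $\y\in\R^{nm}$ has blocks $\y_1,\ldots,\y_m\in\R^n$, and $\ty$ is obtained by replacing every block with $(1/m)\sum_i\y_i$.

\subsection{Organization of the Paper}

The setting is recalled in \S~\ref{sec:dual} and \S~\ref{sec:alg}. The whole proof is in \S~\ref{sec:conv}, and \S~\ref{sec:concl} concludes. The appendices, on which the proof does not depend, recover the secondary estimates of \cite{AWLF} and give a last-iterate bound for \textsc{Case 1}.

\section{Dual Decomposition of Problem~\eqref{eq:main}}\label{sec:dual}

With one copy $\y_i$ of $\mathbf{z}$ per subsystem, \eqref{eq:main} becomes
\begin{equation}\label{eq:copies}
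\begin{array}{ll}
\mbox{minimize} & f(\y)=\sum_{i=1}^m f_i(\y_i)\\
\mbox{subject to} & \y\in\Y^m,\quad \A\y=\mathbf{0},
\end{array}
\end{equation}
where $\A\y=(\y_1-\y_2,\ldots,\y_{m-1}-\y_m)$. A point is \emph{feasible} if it meets both constraints. The Lagrangian and the dual function are
\begin{equation*}
\Lag(\y,\bl)=f(\y)+\langle\bl,\A\y\rangle,\qquad g(\bl)=\inf_{\y\in\Y^m}\Lag(\y,\bl).
\end{equation*}

The map $\y\mapsto\ty$ is the orthogonal projection onto the null space of $\A$. Since $\Y$ is convex, $\ty$ is feasible whenever $\y\in\Y^m$. The matrix $\A\tran\A$ acts blockwise as the Laplacian of a path on $m$ nodes, whose eigenvalues are $2-2\cos(j\pi/m)$, $j=0,\ldots,m-1$. With $\sigma_\pm=2\pm2\cos(\pi/m)$, we therefore have
\begin{equation}\label{eq:spec}
\sigma_-\|\y-\ty\|^2\leq\|\A\y\|^2\leq\sigma_+\|\y\|^2,\qquad \y\in\R^{nm}.
\end{equation}

\section{The Inexact Algorithm}\label{sec:alg}

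Algorithm~\ref{alg} is the method of \cite[Algorithm~2]{AWLF}. The vector $\mathbf{r}_i^{(k)}$ is the error in the $k$th message of subsystem $i$.

\begin{algorithm}[h]
\caption{Dual Decomposition with Distorted Messages}\label{alg}
\begin{algorithmic}[1]
\Require $\bl^{(0)}\in\R^{n(m-1)}$; by convention $\bl_0^{(k)}=\bl_m^{(k)}=\mathbf{0}$.
\For{$k=0,1,2,\ldots$}
\State Each subsystem $i$ finds the minimizer $\y_i^{(k)}$ over $\Y$ of $f_i(\y_i)+\langle\bl_i^{(k)}-\bl_{i-1}^{(k)},\y_i\rangle$.
\State It sends $\hat{\y}_i^{(k)}=\y_i^{(k)}+\mathbf{r}_i^{(k)}$ to its neighbors.
\State $\bl_i^{(k+1)}=\bl_i^{(k)}+\gamma_k(\hat{\y}_i^{(k)}-\hat{\y}_{i+1}^{(k)})$, $1\leq i<m$.
\EndFor
\end{algorithmic}
\end{algorithm}

Writing $\bd^{(k)}=\A\y^{(k)}$ and $\bw^{(k)}=\A\mathbf{r}^{(k)}$, the update reads
\begin{equation}\label{eq:update}
\bl^{(k+1)}=\bl^{(k)}+\gamma_k\big(\bd^{(k)}+\bw^{(k)}\big).
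\end{equation}
The following assumptions are those of \cite{AWLF}.

\begin{assump}[Bounded Errors]\label{as:err}
$\|\mathbf{r}_i^{(k)}\|\leq\varepsilon_i$ for all $i$ and $k$. Hence $\|\bw^{(k)}\|\leq\epsilon:=\big(\sum_{i=1}^{m-1}(\varepsilon_i+\varepsilon_{i+1})^2\big)^{1/2}$.
\end{assump}

\begin{assump}[Strong Duality]\label{as:dual}
Problem~\eqref{eq:copies} has a solution $\y^\star$ with finite value $p^\star$, and $g(\bl^\star)=p^\star$ for some $\bl^\star$.
\end{assump}

\begin{assump}[Strong Convexity]\label{as:sc}
For each $i$, the function $f_i-(\mu_i/2)\|\cdot\|^2$ is convex for some $\mu_i>0$. We put $\mu=\min_i\mu_i$ and $L_h=\sigma_+/\mu$.
\end{assump}

\begin{assump}[Lipschitz Gradients]\label{as:lip}
$\Y=\R^n$, and each $f_i$ is real-valued with an $L_i$-Lipschitz gradient. We put $L=\max_iL_i$ and $\mu_h=\sigma_-/L$.
\end{assump}

The symbols $L_h$ and $\mu_h$ are kept from \cite{AWLF}, but here they are only abbreviations. Under the last two assumptions $\mu\leq L$, and so $\mu_h\leq L_h$.

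\section{Convergence Analysis}\label{sec:conv}

From now on, Assumptions~\ref{as:err}--\ref{as:sc} hold and $0<\gamma_k\leq1/L_h$. The two cases are as follows.
\begin{itemize}
\item[] \textsc{Case 1}: $\|\bl^{(k)}-\bl^\star\|\leq D$ for all $k$.
\item[] \textsc{Case 2}: Assumption~\ref{as:lip} holds.
\end{itemize}
We write
\begin{equation*}
\Delta_k=p^\star-g(\bl^{(k)}),\quad \bu^{(k)}=\bl^{(k)}-\bl^\star,\quad \Gamma_k=\sum_{i<k}\gamma_i.
\end{equation*}
The stepsizes are \emph{nonsummable} if $\Gamma_k\to\infty$. By \eqref{eq:spec}, the bound on $\gamma_k$ gives
\begin{equation}\label{eq:size}
\gamma_k\|\A\y\|^2\leq\mu\|\y\|^2,\qquad\y\in\R^{nm}.
\end{equation}

\subsection{The Key Inequality}

The function $\Lag(\cdot,\bl)$ is closed, $\mu$-strongly convex, and finite at $\y^\star$. It therefore has a unique minimizer $\y(\bl)$ on $\Y^m$. By construction $\y^{(k)}=\y(\bl^{(k)})$. Also $\y^\star=\y(\bl^\star)$, because $\Lag(\y^\star,\bl^\star)=p^\star=g(\bl^\star)$.

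\begin{lemma}\label{lem:key}
For any $\bl$ and $\bl'$, with $\y=\y(\bl)$ and $\y'=\y(\bl')$,
\begin{equation}\label{eq:key}
g(\bl)-g(\bl')\leq\langle\bl-\bl',\A\y'\rangle-\frac{\mu}{2}\|\y-\y'\|^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $0<t<1$, strong convexity gives
\begin{align*}
g(\bl)&\leq\Lag\big((1-t)\y+t\y',\bl\big)\\
&\leq(1-t)g(\bl)+t\Lag(\y',\bl)-\frac{\mu}{2}t(1-t)\|\y-\y'\|^2.
\end{align*}
Subtract $(1-t)g(\bl)$, divide by $t$, and let $t\to0$. Then substitute $\Lag(\y',\bl)=g(\bl')+\langle\bl-\bl',\A\y'\rangle$.
\end{IEEEproof}

\subsection{Case 1: Algorithm~\ref{alg} with Bounded Multipliers}

\begin{lemma}\label{lem:case1}
In \textsc{Case 1}, for every $k$,
\begin{equation*}
\min_{i\leq k}\Delta_i\leq D\epsilon+\frac{\|\bu^{(0)}\|^2}{2\Gamma_{k+1}}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Take $(\bl,\bl')=(\bl^\star,\bl^{(i)})$ in \eqref{eq:key}, and apply \eqref{eq:size} to $\y^{(i)}-\y^\star$, whose image under $\A$ is $\bd^{(i)}$. With \eqref{eq:update}, this gives
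\begin{align*}
2\gamma_i\Delta_i&\leq-2\gamma_i\langle\bu^{(i)},\bd^{(i)}\rangle-\gamma_i^2\|\bd^{(i)}\|^2\\
&=\|\bu^{(i)}\|^2-\|\bu^{(i+1)}-\gamma_i\bw^{(i)}\|^2\\
&\leq\|\bu^{(i)}\|^2-\|\bu^{(i+1)}\|^2+2\gamma_iD\epsilon.
\end{align*}
Sum over $i=0,\ldots,k$ and divide by $2\Gamma_{k+1}$.
\end{IEEEproof}

\subsection{Case 2: Algorithm~\ref{alg} with Lipschitz Gradients}

In this case the gradient of $\Lag(\cdot,\bl)$ is $L$-Lipschitz and vanishes at $\y(\bl)$. Integrating it along a segment gives
\begin{equation}\label{eq:upper}
\Lag(\x,\bl)-g(\bl)\leq\frac{L}{2}\|\x-\y(\bl)\|^2,\qquad\x\in\R^{nm}.
\end{equation}

\begin{lemma}\label{lem:case2}
In \textsc{Case 2}, let $q_k=\prod_{i<k}(1-\gamma_i\mu_h)$. Then, for every $k$,
\begin{equation*}
\Delta_k\leq\frac{\epsilon^2}{2\mu_h}+q_k\Delta_0.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Take $(\bl,\bl')=(\bl^{(k)},\bl^{(k+1)})$ in \eqref{eq:key}. Abbreviate $\bd=\bd^{(k)}$, $\bd'=\bd^{(k+1)}$, and $\bw=\bw^{(k)}$. By \eqref{eq:update} and \eqref{eq:size},
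\begin{align}
\Delta_{k+1}-\Delta_k&\leq-\gamma_k\langle\bd+\bw,\bd'\rangle-\frac{\gamma_k}{2}\|\bd-\bd'\|^2\nonumber\\
&=\frac{\gamma_k}{2}\big(\|\bw\|^2-\|\bd\|^2-\|\bd'+\bw\|^2\big)\nonumber\\
&\leq\frac{\gamma_k}{2}\big(\epsilon^2-\|\bd^{(k)}\|^2\big).\label{eq:step}
\end{align}
The average $\ty^{(k)}$ is feasible, so $p^\star\leq f(\ty^{(k)})=\Lag(\ty^{(k)},\bl^{(k)})$. Hence \eqref{eq:upper} and \eqref{eq:spec} give
\begin{equation}\label{eq:cert}
\Delta_k\leq\frac{L}{2}\|\ty^{(k)}-\y^{(k)}\|^2\leq\frac{\|\bd^{(k)}\|^2}{2\mu_h}.
\end{equation}
Inserting \eqref{eq:cert} in \eqref{eq:step}, we obtain
\begin{equation}\label{eq:contract}
\Delta_{k+1}-\frac{\epsilon^2}{2\mu_h}\leq(1-\gamma_k\mu_h)\Big(\Delta_k-\frac{\epsilon^2}{2\mu_h}\Big).
\end{equation}
The factors $1-\gamma_k\mu_h$ are nonnegative because $\mu_h\leq L_h$. Iterating \eqref{eq:contract} proves the claim.
\end{IEEEproof}

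\subsection{Feasible Points from Algorithm~\ref{alg}}

The third substitution in \eqref{eq:key} is $(\bl,\bl')=(\bl^{(k)},\bl^\star)$. The inner product vanishes because $\A\y^\star=\mathbf{0}$, which gives the second inequality in
\begin{equation}\label{eq:primal}
\|\ty^{(k)}-\y^\star\|^2\leq\|\y^{(k)}-\y^\star\|^2\leq\frac{2\Delta_k}{\mu}.
\end{equation}
The first holds because averaging is an orthogonal projection that fixes $\y^\star$. The main result now follows.

\begin{prop}\label{prop:one}
In \textsc{Case 1}, for every $k$,
\begin{equation}\label{eq:res1}
\min_{i\leq k}\|\ty^{(i)}-\y^\star\|\leq\sqrt{\frac{2D\epsilon}{\mu}}+\frac{\|\bl^{(0)}-\bl^\star\|}{\sqrt{\mu\Gamma_{k+1}}},
\end{equation}
and the same holds with $\y^{(i)}$ in place of $\ty^{(i)}$. The last term
\begin{enumerate}
\item tends to $0$ for nonsummable stepsizes;
\item for $\gamma_k=\gamma/(k+1)^p$ with $0<\gamma\leq1/L_h$, is $O(k^{-(1-p)/2})$ if $0\leq p<1$, and $O((\log k)^{-1/2})$ if $p=1$.
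\end{enumerate}
\end{prop}
\begin{IEEEproof}
Combine Lemma~\ref{lem:case1} with \eqref{eq:primal} and $\sqrt{a+b}\leq\sqrt{a}+\sqrt{b}$. The rates follow from
\begin{equation}\label{eq:sums}
\sum_{j=1}^kj^{-p}\geq k^{1-p},\qquad\sum_{j=1}^kj^{-1}\geq\log(k+1),
\end{equation}
which hold for $k\geq1$ and $p\geq0$.
\end{IEEEproof}

\begin{prop}\label{prop:two}
In \textsc{Case 2}, for every $k$,
\begin{align}
\|\ty^{(k)}-\y^\star\|&\leq\frac{\epsilon}{\sqrt{\mu\mu_h}}+\sqrt{\frac{2\Delta_0q_k}{\mu}},\label{eq:res2}\\
0\leq f(\ty^{(k)})-p^\star&\leq\frac{L\epsilon^2}{2\mu\mu_h}+\frac{L\Delta_0q_k}{\mu},\label{eq:res3}
\end{align}
and \eqref{eq:res2} also holds with $\y^{(k)}$ in place of $\ty^{(k)}$. Moreover,
\begin{enumerate}
\item $q_k\to0$ for nonsummable stepsizes;
\item $q_k=(1-\gamma\mu_h)^k$ for a constant stepsize $\gamma$;
\item for $\gamma_k=(c/\mu_h)/(k+1)^p$ with $0<c\leq\mu_h/L_h$, we have $q_k\leq\exp(-ck^{1-p})$ if $0<p<1$, and $q_k\leq(k+1)^{-c}$ if $p=1$. In particular, $q_k=O(k^{-c/p})$.
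\end{enumerate}
\end{prop}
\begin{IEEEproof}
Lemma~\ref{lem:case2} and \eqref{eq:primal} give \eqref{eq:res2}. Feasibility of $\ty^{(k)}$, \eqref{eq:upper} at $\bl^\star$, and \eqref{eq:primal} give
\begin{equation*}
0\leq f(\ty^{(k)})-p^\star\leq\frac{L}{2}\|\ty^{(k)}-\y^\star\|^2\leq\frac{L}{\mu}\Delta_k,
\end{equation*}
and hence \eqref{eq:res3}. The claims on $q_k$ follow from its definition, the bound $q_k\leq\exp(-\mu_h\Gamma_k)$, and \eqref{eq:sums}.
\end{IEEEproof}

Proposition~\ref{prop:one} contains \cite[Proposition~IV.3]{AWLF}, where the $f_i$ are also assumed differentiable. Proposition~\ref{prop:two} contains \cite[Proposition~IV.4 and Remark~7]{AWLF}. The radii in \eqref{eq:res1} and \eqref{eq:res2} are the explicit ones of \cite[Propositions~IV.1 and~IV.2]{AWLF}.

\begin{remark}
The objective estimate in \cite[Lemma~4]{AWLF} uses the supremum of $\|\nabla f\|$ over all feasible points. In \textsc{Case 2} this supremum is infinite, since $f$ is strongly convex and the feasible set is a nonzero subspace. That argument must therefore be restricted to a bounded set. The proof of \eqref{eq:res3} needs no such step.
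\end{remark}

\begin{remark}
Only \eqref{eq:spec} and the null space of $\A$ were used. The proof thus applies to the update \eqref{eq:update}, with $\|\bw^{(k)}\|\leq\epsilon$, on any connected graph, as in \cite[Appendix~B]{AWLF}. If $\mathbf{W}$ is the graph Laplacian, take $\A=(\mathbf{W}\otimes\mathbf{I}_n)^{1/2}$, and let $\sigma_-$ and $\sigma_+$ be the smallest positive and the largest eigenvalue of $\mathbf{W}$. The dual function is then not strongly concave, but this does not affect \eqref{eq:cert}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence of feasible points under bounded additive errors follows from a single comparison between subproblem solutions, without a prior study of the dual function. The proof keeps the neighborhoods of \cite{AWLF} and matches or improves each rate. As in \cite{AWLF}, boundedness of the multipliers remains a hypothesis in \textsc{Case 1}.

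\appendices

\section{Dual Estimates and Objective Values at Infeasible Points}

The dual bounds of \cite[Corollaries~2 and~3]{AWLF} follow from Lemma~\ref{lem:case2} and the above estimates of $q_k$. The derivation of \eqref{eq:step} used neither case hypothesis. Summing it, and noting that $\Delta_{k+1}\geq0$, gives
\begin{equation*}
\min_{i\leq k}\|\bd^{(i)}\|^2\leq\epsilon^2+\frac{2\Delta_0}{\Gamma_{k+1}}.
\end{equation*}
This is the estimate of \cite[Lemma~2]{AWLF}, where $\bd^{(i)}$ appears as the dual gradient.

We turn to $f(\y^{(k)})$. Put $S=\sqrt{2L_h}$. By \eqref{eq:spec} and \eqref{eq:primal}, $\|\bd^{(k)}\|\leq S\sqrt{\Delta_k}$. Since $f(\y^{(k)})-p^\star=-\Delta_k-\langle\bl^{(k)},\bd^{(k)}\rangle$, we get, as in \cite{AWLF},
\begin{equation}\label{eq:obj}
|f(\y^{(k)})-p^\star|\leq\Delta_k+S\big(\|\bl^\star\|+\|\bu^{(k)}\|\big)\sqrt{\Delta_k}.
\end{equation}
In \textsc{Case 1}, apply \eqref{eq:obj} at the minimizing index in Lemma~\ref{lem:case1}. This yields
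\begin{multline*}
\min_{i\leq k}|f(\y^{(i)})-p^\star|\\
\leq D\epsilon+S\big(D+\|\bl^\star\|\big)\sqrt{D\epsilon}+O\big(\Gamma_{k+1}^{-1/2}\big),
\end{multline*}
which contains parts 2 and 4 of \cite[Proposition~IV.1]{AWLF}.

In \textsc{Case 2}, take $\x=\y^\star-\A\tran\bu^{(k)}/L$. By \eqref{eq:upper} at $\bl^\star$,
\begin{equation*}
g(\bl^{(k)})\leq\Lag(\x,\bl^\star)+\langle\bu^{(k)},\A\x\rangle\leq p^\star-\frac{\|\A\tran\bu^{(k)}\|^2}{2L}.
\end{equation*}
The matrix $\A$ of \eqref{eq:copies} has full row rank, so the least eigenvalue of $\A\A\tran$ is $\sigma_-$. Thus $\|\bu^{(k)}\|^2\leq2\Delta_k/\mu_h$, and \eqref{eq:obj} gives
\begin{equation*}
|f(\y^{(k)})-p^\star|\leq\big(1+S\sqrt{2/\mu_h}\big)\Delta_k+S\|\bl^\star\|\sqrt{\Delta_k}.
\end{equation*}
With Lemma~\ref{lem:case2}, this proves parts 2 and 4 of \cite[Proposition~IV.2]{AWLF} with the same constants, as well as their versions for nonsummable stepsizes.

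\section{The Last Iterate in Case 1}

When $\epsilon>0$, the inequalities above also allow the minimum in Proposition~\ref{prop:one} to be dropped. For a constant stepsize, the same neighborhood is then approached geometrically, with a ratio that depends on $\epsilon$.

\begin{prop}
In \textsc{Case 1} with $D>0$, for every $k$,
\begin{equation*}
\frac{\mu}{2}\|\ty^{(k)}-\y^\star\|^2\leq\Delta_k\leq D\epsilon+\Delta_0\exp(-\epsilon\Gamma_k/D).
\end{equation*}
\end{prop}
\begin{IEEEproof}
The first inequality is \eqref{eq:primal}. From \eqref{eq:key} at $(\bl^\star,\bl^{(k)})$ and \eqref{eq:spec},
\begin{equation*}
\Delta_k\leq D\|\bd^{(k)}\|-\frac{\|\bd^{(k)}\|^2}{2L_h}\leq\frac{L_hD^2}{2}.
\end{equation*}
This proves the claim if $\epsilon>L_hD$. Otherwise $1-\gamma_k\epsilon/D\geq0$ for all $k$. Since $\Delta_k\leq D\|\bd^{(k)}\|$,
\begin{equation*}
\|\bd^{(k)}\|^2-\epsilon^2\geq2\epsilon\big(\|\bd^{(k)}\|-\epsilon\big)\geq\frac{2\epsilon}{D}(\Delta_k-D\epsilon).
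\end{equation*}
Hence \eqref{eq:step} gives $\Delta_{k+1}-D\epsilon\leq(1-\gamma_k\epsilon/D)(\Delta_k-D\epsilon)$. Iterate this and use $1-t\leq e^{-t}$.
\end{IEEEproof}

\end{document}
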